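# On the Complexity of Solving Markov Decision Problems Exactly: Subcubic Time with Logarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Dean, and Kaelbling showed that the standard iterative methods solve a discounted Markov decision problem (MDP) in time polynomial in its size, its precision, and the horizon $H=1/(1-\gamma)$. Later work removed the precision from the bound and replaced $H$ by its logarithm, but these running times are at least cubic in the number of states. We describe an algorithm that finds an exactly optimal policy after $O(m\log(mH))$ rank-one matrix updates, where $m$ is the number of state-action pairs. A deterministic implementation takes $O(m^{2.53}\log(mH))$ arithmetic operations, whatever the costs and transition probabilities. Randomization lowers the exponent to $2.47$, and to $2.39$ given the recent bound of $9/4$ on the exponent of matrix multiplication.

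## 1 INTRODUCTION

In a *Markov decision problem*, a controller observes the state of a system, selects an action, pays a cost, and sees the system move to a random next state. To solve the problem is to find a *policy*, a choice of action for each state, that minimizes the expected total cost.

An exact solution can be much harder to find than a good approximation, because the differences between actions may occur at many widely separated scales. The usual remedy is to solve the problem approximately, discard the actions that are evidently bad, and begin again at a finer scale. There can be as many rounds as states, and each round costs at least a pass through the transition table. Such methods therefore take at least cubic time on dense problems, however fast the approximate solver.

This paper shows that the rounds need not be paid for separately. We give a pivoting algorithm whose progress at all scales is measured by one potential function of nearly linear range. Each pivot raises the potential by a constant, and pivots can be carried out without rereading the table. We first fix notation and review the known bounds.

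## 2 MARKOV DECISION PROBLEMS

There are $N$ states, each with $M$ actions, giving $m=MN$ state-action *pairs*. A pair $a$ has a cost $c_a$ and a row vector $p_a$ of transition probabilities. The discount rate is $0<\gamma<1$, and $H=1/(1-\gamma)$. When the data are rational, $B$ bounds the number of bits in each number.

Let $A$ be the $m\times N$ matrix whose row for a pair $a$ at state $i$ is $A_a=e_i^\top-\gamma p_a$. We identify a policy $\pi$ with its set of $N$ pairs, and write $A_\pi=I-\gamma P_\pi$ and $c_\pi$ for the corresponding rows. Its total-cost function is $v^\pi=A_\pi^{-1}c_\pi$, where $A_\pi^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n\ge I$ entrywise.

The optimal total-cost function $v^*$ satisfies

$$c\ge Av^*. \tag{1}$$

Call a pair *optimal* if its row of Equation 1 holds with equality. Every state has an optimal pair, and a policy is optimal exactly when all its pairs are (Puterman, 1994). In particular, every optimal pair belongs to some optimal policy.

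Running time means the number of arithmetic operations and comparisons. We write $\omega$ for the exponent of matrix multiplication, which is the same over all fields of characteristic zero. A positive definite matrix can be inverted in matrix multiplication time (Bürgisser et al., 1997). The notation $\tilde O$ hides powers of $\log m$.

## 3 GENERAL COMPLEXITY RESULTS

Littman, Dean, and Kaelbling (1995) bound the running times of value iteration and policy iteration by polynomials in $N$, $M$, $B$, and $H$. They also show that value iteration can need order $H\log H$ iterations. Ye (2005) eliminated $B$ with an interior-point method taking $O(m^4\log(NH))$ operations. Policy iteration was subsequently shown to stop after $O(mH\log H)$ iterations (Ye, 2011; Hansen et al., 2013; Scherrer, 2016).

The closest earlier work is that of Graur, Sidford, and Tu (2026), who reduce exact solution to repeated approximate solution. Their deterministic bounds are

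$$\tilde O(m^{\omega+1}\log H)\quad\text{and}\quad O(N^\omega m+Nm^2H\log H).$$

Their randomized bounds include $\tilde O(Nm^\omega\log H)$ and $\tilde O((N^2m+N^{3.5})\log H)$. These are stated for $\omega\approx2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). The cost of the reduction itself is at least of order $N^{\omega+1}+N^2m$, so no improvement in $\omega$ or in approximate solvers makes it subcubic. In another direction, a preprint on strongly polynomial linear programming (arXiv:2612.15390) removes $H$ altogether, at the price of a term of degree 50.

We prove two results. Throughout, $\ell=\ln(5mH)$.

**Theorem 1.** *A deterministic algorithm finds an optimal policy and $v^*$ using at most $120\,m\ell$ pivots and*

$$O\!\left(m^2\min\{N,\,m^{0.53}\}\,\ell\right)$$

*operations. On rational input, every number it computes has size polynomial in $N$, $M$, and $B$.*

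**Theorem 2.** *Suppose that $n\times n$ matrices can be multiplied in $O(n^\theta)$ operations, where $2<\theta<3$, and let $\sigma=1/(4-\theta)$. An algorithm that also uses coin flips and square roots always returns an optimal policy and $v^*$, and its expected number of operations is*

$$O\!\left(m^{1+3\sigma-\sigma^2}\,\ell\log\ell\right).$$

The exponent in Theorem 2 is below $2.47$ for $\theta=2.372$. It tends to $117/49<2.39$ as $\theta$ tends to $9/4$.

For a fixed number of actions, the exponent of $N$ thus falls from $\omega+1$ to $2.53$ or less. Theorem 1 improves the deterministic $\tilde O(m^{\omega+1}\log H)$ bound for every $M$. It also improves the randomized bounds above when $M\le N^{0.3}$, although these remain preferable when $M$ is much larger.

## 4 ALGORITHMS AND ANALYSIS

We recall three facts from linear programming, describe the algorithm, bound its number of pivots, and then give the two implementations.

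### 4.1 LINEAR PROGRAMMING

A *flow* is a vector $x\ge0$ with $A^\top x=\mathbf 1$. Put $z^*=\mathbf 1^\top v^*$. By Equation 1, every flow satisfies

$$c^\top x\ge z^*. \tag{2}$$

An optimal policy $\pi$ determines a flow $x^\pi$ of cost $z^*$, equal to $(A_\pi^{-1})^\top\mathbf 1$ on $\pi$ and zero elsewhere. Its entries on $\pi$ are at least $1$.

Finally, for any scalar $\tau$ and any $u\in\mathbb R^N$, the *slack vector* $y=\tau c-Au$ satisfies

$$\tau z^*-\mathbf 1^\top u=\sum_{a\in\pi}x^\pi_a\,y_a. \tag{3}$$

The algorithm increases $\tau$, thereby magnifying the costs, while the left side of Equation 3 stays bounded. The slacks of optimal pairs must then stay bounded too, so a pair whose slack grows large can be discarded.

### 4.2 ANCHOR ITERATION

Several of the ingredients are familiar. Logarithmic potentials and the updating of one scaling factor at a time go back to Karmarkar (1984). Vavasis and Ye (1996) cross straight stretches of the central path in a single step. Ye (2005) uses the lower bound on policy flows to discard actions. Dadush, Végh, and Zambelli (2020) carry a potential across deletions in conic feasibility problems. Maximizing a quadratic lower bound in place of a function is the minorization principle (Hunter and Lange, 2004). The contribution here is a combination in which every rank-one update earns a constant, and the total to be earned does not depend on $c$.

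The algorithm keeps a set $R$ of *remaining* pairs, a slack vector $y=\tau c-Au$, and an *anchor* $h_a>0$ for each pair. The *deviation* of a pair is $t_a=y_a/h_a-1$. We maintain the *band condition* $|t_a|\le1/2$ for all $a\in R$, which keeps the remaining slacks positive.

For given $R$ and anchors, define

$$f(\tau,u)=\mathbf 1^\top u+\sum_{a\in R}(t_a-t_a^2).$$

Let $x_a=(1-2t_a)/h_a$ for $a\in R$, and $x_a=0$ otherwise. Then

$$\nabla_uf=\mathbf 1-A^\top x,\qquad \partial f/\partial\tau=c^\top x. \tag{4}$$

We can write $x=g-Dy$, where $g_a=3/h_a$ and the diagonal matrix $D$ has entries $2/h_a^2$, both being zero outside $R$. As long as $R$ contains a policy, $G=A^\top DA$ is positive definite. Put $Q=AG^{-1}A^\top$. For each $\tau$, the concave function $f(\tau,\cdot)$ has a unique maximizer. By Equation 4, its slack vector is

$$\bar y(\tau)=\alpha+\tau\beta,\qquad \alpha=AG^{-1}(A^\top g-\mathbf 1),\qquad \beta=c-QDc. \tag{5}$$

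Set $Y=4m^2H$. We use three operations.

- A *centering move* holds $\tau$ fixed and takes $y$ part or all of the way along the segment to $\bar y(\tau)$.
- An *advancing move* starts from $y=\bar y(\tau)$ and increases $\tau$, keeping $y=\bar y(\tau)$.
- A *pivot* on $a\in R$ sets $h_a$ to $y_a$, and then removes $a$ from $R$ if $h_a\ge Y$.

A move is *legal* if the band condition holds at its end. A pivot is legal if $|t_a|\ge1/5$. The *length* of a move that adds $s$ to $y$ is $\|s\|_h=(\sum_{a\in R}s_a^2/h_a^2)^{1/2}$.

The basic algorithm is the following.

1. Let $R$ contain all pairs. Set $\tau=0$ and $u=-\mathbf 1$, so that $y_a=1/H$, and set $h_a=1/H$ for every $a$.
2. While $\beta_a\ne0$ for some $a\in R$:

   (a) Move $y$ along the segment to $\bar y(\tau)$, and then along the line $\bar y$ in the direction of increasing $\tau$. Stop at the first point, possibly the starting point, at which some $a\in R$ has $|t_a|=1/2$.

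   (b) Pivot on one such $a$, and update $\alpha$ and $\beta$.
3. Return any policy contained in $R$.

The stopping point in Step 2a exists because some remaining slack varies along the line. Every operation performed is legal.

We now analyze an arbitrary sequence of legal operations following Step 1, since Section 4.4 will choose them differently. Let $\Gamma=2m\ell$, and define

$$\Phi=f(\tau,u)-\tau z^*+\sum_{\text{all }a}\ln h_a.$$

The algorithm never evaluates $\Phi$. Its initial value is $\Phi_0=-N-m\ln H$. Assume inductively that no optimal pair has been removed so far. Then $R$ contains a policy, and the operations are well defined.

1. *Show that a legal move raises $\Phi$ by at least the square of its length.*

   Parametrize a move of length $r$ linearly by $\lambda\in[0,1]$. Along it, $\Phi$ is a quadratic in $\lambda$ with leading coefficient $-r^2$, so
   $$\Phi(1)-\Phi(0)=\Phi'(1)+r^2.$$
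   For a centering move, $\Phi'(1)\ge0$ because the move approaches the maximizer of a concave function without passing it.

   At the end of an advancing move, $\nabla_uf=0$, so $A^\top x=\mathbf 1$. The band condition gives $x\ge0$, and hence $x$ is a flow. Equations 2 and 4 give $\partial\Phi/\partial\tau=c^\top x-z^*\ge0$. Again $\Phi'(1)\ge0$.

2. *Show that a legal pivot raises $\Phi$ by at least $1/60$.*

   Resetting an anchor at deviation $t$ changes $\Phi$ by $\psi(t)=\ln(1+t)-t+t^2$. Since $\psi'(t)=t(1+2t)/(1+t)$, this function decreases on $[-1/2,0]$ and increases on $[0,1/2]$. Both $\psi(-1/5)>0.0168$ and $\psi(1/5)>0.0223$ exceed $1/60$. The deviation is zero after the reset, so removing the pair leaves $\Phi$ unchanged.

3. *Bound the total increase of $\Phi$.*

   An anchor is changed only when it is below $Y$, and is then multiplied by at most $3/2$. Also $t-t^2\le1/4<\ln(4/3)$. Each pair therefore contributes at most $\ln(2Y)$ to the two sums over pairs in $\Phi$. It follows that
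   $$(\tau z^*-\mathbf 1^\top u)+(\Phi-\Phi_0)\le N+m\ln(8m^2H^2)\le\Gamma, \tag{6}$$
   where we used $N\le m$ and $8e<25$. This holds at all times, including the moment within a pivot between the reset and the removal.

   The first term on the left is nonnegative by Equation 3, since the optimal pairs remain and have positive slack. The second is nonnegative by the preceding two steps. Each is therefore at most $\Gamma$.

4. *Show that no optimal pair is removed.*

   Suppose the anchor of an optimal pair $a$ has just been reset. Choose an optimal policy $\pi$ containing $a$. Equations 3 and 6 give
   $$h_a=y_a\le\sum_{b\in\pi}x^\pi_by_b\le\Gamma<Y.$$
   The last inequality holds because $\ln(5s)<2s$ for $s\ge1$. The pair stays in $R$, which completes the induction.

5. *Show that the stopping rule is correct.*

   If $\beta$ vanishes on $R$, then Equation 5 supplies a vector $v$ with $c_a=A_av$ for all $a\in R$. Every policy contained in $R$ then has total-cost function $v$. One of them is optimal, so all of them are.

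Altogether, every legal sequence satisfies

$$\frac{\text{number of pivots}}{60}+\sum_{\text{moves}}(\text{length})^2\le\Gamma. \tag{7}$$

Thus the basic algorithm returns an optimal policy after at most $120\,m\ell$ pivots. The size of the costs never enters, because a single advancing move may increase $\tau$ by an arbitrarily large factor.

### 4.3 A DETERMINISTIC IMPLEMENTATION

Given $y$, $\alpha$, and $\beta$, Step 2a consists of at most two ratio tests and takes $O(m)$ operations. There is no need to store $u$.

Suppose a pivot on $a$ adds $\delta$ to $D_{aa}$ and $\varepsilon$ to $g_a$. This includes the case of a removal. Let $q=Qe_a$, and use primes for values after the pivot. Then $G'=G+\delta A_a^\top A_a$, and $\kappa=1+\delta q_a=\det G'/\det G$ is positive. The updates are

$$Q'=Q-\frac{\delta}{\kappa}qq^\top,\qquad
\alpha'=\alpha+\frac{\varepsilon-\delta\alpha_a}{\kappa}\,q,\qquad
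\beta'=\beta-\frac{\delta\beta_a}{\kappa}\,q. \tag{8}$$

The first follows from the Sherman–Morrison formula. For the others, subtract the equations $A^\top(g-D\bar y)=\mathbf 1$ before and after the pivot to get

$$A^\top D'(\bar y'-\bar y)=A_a^\top(\varepsilon-\delta\bar y_a).$$

The vector $\bar y'-\bar y$ lies in the range of $A$, so it equals $(\varepsilon-\delta\bar y_a)Q'e_a$. Finally, $Q'e_a=q/\kappa$.

An iteration therefore costs $O(m)$ plus the cost of producing one column of $Q$. There are two ways to produce it.

The first is to maintain $G^{-1}$ by rank-one updates and compute $q=AG^{-1}A_a^\top$. This takes $O(mN)$ operations per pivot.

The second is to delay the updates, as in Sankowski (2004). We store an old value of $Q$ together with at most $K=\lceil m^{0.53}\rceil$ subsequent rank-one corrections. A current column then costs $O(mK)$. After $K$ pivots, we absorb the corrections by multiplying an $m\times K$ matrix by a $K\times m$ matrix. Le Gall and Urrutia (2018) show that such a product has exponent below $2.0572$ when the inner dimension is $m^{0.5286}$. Splitting ours into $O(m^{0.0014})$ products of that shape gives $O(m^{2.06})$ operations. The amortized cost is $O(m^{1.53})$ per pivot.

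Initialization and the evaluation of the final policy cost $O(mN^2)$ in the first implementation and $O(m^{2.38})$ in the second. This establishes the operation count in Theorem 1.

It remains to bound the sizes of the numbers. On rational input, $\ln H=O(B)$, so there are polynomially many pivots. Each multiplies one anchor by $1/2$ or $3/2$, so the anchors have polynomial size. By Cramer's rule, the same is true of $G^{-1}$, $Q$, $\alpha$, and $\beta$. Whenever $\tau$ changes, its new value solves $\alpha_a+\tau\beta_a=(1\pm\frac12)h_a$. Hence $\tau$ and $\bar y(\tau)$ have polynomial size as well.

The only remaining case is a new $y$ obtained by cutting the segment from $y$ to $\bar y(\tau)$ with a boundary hyperplane of the band. Represent the endpoints by homogeneous integer vectors $\xi$ and $\bar\xi$, and the hyperplane by an integer linear form $\varphi$. The new point is represented by $\varphi(\bar\xi)\xi-\varphi(\xi)\bar\xi$. This is linear in $\xi$ with coefficients of polynomial size, so each iteration adds only polynomially many bits. The recursive matrix routines form bilinear expressions and Schur complements, which also have polynomial size. Theorem 1 follows.

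### 4.4 A RANDOMIZED IMPLEMENTATION

The deterministic implementation computes every slack exactly at every pivot. Rough estimates are enough to decide where to pivot, and exact values are needed only for the pairs selected.

Each *step* of the modified algorithm runs as follows.

1. Let $d=\bar y(\tau)-y$. If $\|d\|_h>0$, set $s=d/\max\{1,\|d\|_h\}$. Otherwise, if $\|\beta\|_h>0$, set $s=\beta/\|\beta\|_h$. If both norms vanish, return a policy contained in $R$.
2. For all $a\in R$, obtain estimates $\hat t_a$ of $t_a$ and $\hat s_a$ of $s_a/h_a$, each with error at most $1/40$.
3. Find the least $\lambda\in[0,1]$ such that $|\hat t_a+\lambda\hat s_a|\ge1/4$ for some $a\in R$. Move by $\lambda s$ and pivot on $a$. If there is no such $\lambda$, move by $s$ and do not pivot.

Since $d$ lies in the range of $A$, the equation $\|d\|_h=0$ implies $d=0$. Each move is therefore a centering or an advancing move.

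Suppose the estimates are accurate. A nonzero move ends with $|t_a|\le1/4+1/20$ for all $a\in R$, and a pivot occurs only at $|t_a|\ge1/4-1/20=1/5$. All operations are thus legal. A step that moves without pivoting either has length $1$ or arrives at the line $\bar y$. An arrival can occur only once between pivots. By Equation 7, there are at most $60\Gamma+\Gamma+(60\Gamma+1)+1\le122\Gamma$ steps, counting the last.

We implement the steps using the two-level delayed inverse of van den Brand, Nanongkai, and Saranurak (2019). Following an implicit iterate by sketches over dyadic time intervals is also an established technique (van den Brand et al., 2020; Dong et al., 2021). We give the details needed here.

Let $K=\lceil m^{\sigma(2-\sigma)}\rceil$ and $L=\lceil m^\sigma\rceil$, so that $L\le K\le m$. Divide the steps into *epochs* of $K$ steps, and each epoch into *blocks* of $L$ steps, the last possibly shorter. Subscripts $0$ and $1$ denote the start of the current epoch and block. Let $S$ and $U$ be the sets of pairs selected for a pivot in the current epoch and block, respectively, including a pivot about to be made. Brackets denote submatrices.

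At the start of an epoch, $Q_0$, $\alpha_0$, $\beta_0$, and $y_0$ are explicit. At the start of a block, the rows $Q_1[S_1,:]$ are explicit. The identity $G_j^{-1}-G^{-1}=G_j^{-1}(G-G_j)G^{-1}$ gives

$$Q=Q_j-Q_j(D-D_j)Q,\qquad j=0,1. \tag{9}$$

Here $D-D_0$ is supported on $S$, and $D-D_1$ on $U$.

1. *Compute the pivot column on $S$ in $O(KL)$ operations.*

   Equation 9 with $j=0$, applied at the start of the block, gives any entry of $Q_1$ in $O(K)$ operations. We can therefore extend $Q_1[U,U]$ in $O(KL)$ operations when a pair joins $U$. Together with the stored rows, this supplies $Q_1[S,U]$.

   Put $\Delta=(D-D_1)[U,U]$ and $Z=I+Q_1[U,U]\Delta$. Equation 9 with $j=1$ gives
   $$Q[U,:]=Z^{-1}Q_1[U,:],\qquad Q[S,:]=Q_1[S,:]-Q_1[S,U]\,\Delta\,Q[U,:]. \tag{10}$$
   The inverse exists because $\det Z=\det G/\det G_1$. A pivot adds at most one row and column to $Z$ and then changes one column, so $Z^{-1}$ can be maintained in $O(L^2)$ operations. Evaluating column $a$ of Equation 10 takes $O(KL)$.

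2. *Represent the vectors implicitly.*

   By Equations 8 and 9, the vectors $q$, $\alpha$, $\beta$, and $y$ are linear combinations of $\alpha_0$, $\beta_0$, $y_0$, and the columns $Q_0[:,S]$. We store each vector by its coefficients and its entries on $S$. The coefficients of $q$ come from $Q[S,a]$ and Equation 9. Reading any entry, or adding two such vectors, takes $O(K)$ operations. When a pair joins $S$, we compute its entry in each stored vector.

   The norms needed to choose $s$ can be maintained exactly, since $\|d\|_h^2=d^\top Dd/2$, and likewise for $\beta$. A move multiplies $d$ by a known scalar. A pivot adds multiples of $q$ to $d$ and $\beta$ and changes $D_{aa}$. From $QDA=A$ and $A^\top D\beta=0$ we obtain
   $$q^\top Dq=q_a,\qquad q^\top Dd=d_a,\qquad q^\top D\beta=0.$$
   The new norms are thus determined by the old norms and the entries at $a$.

3. *Estimate a stored vector on the pairs outside $S$.*

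   Let $W$ be diagonal, with entries $1/h_a$ on $R$ and zero elsewhere, as of the start of the epoch. Let $F$ consist of $m$ columns of the $\pm1$ Walsh–Hadamard matrix whose order $m'$ is the least power of two with $m'\ge m$. Then $F^\top F=m'I$. At the start of each epoch, we apply $FW$ to $\alpha_0$, $\beta_0$, $y_0$, and $Q_0$, using $O(m^2\log m)$ operations.

   Given a stored vector, multiply it by $W$, set its entries on $S$ to zero, and call the result $\rho$. We do not form $\rho$ explicitly. Any entry of $F\rho$ costs $O(K)$: combine the precomputed transforms, and subtract the contribution of $S$.

   For a uniformly random row $j$, the number $F_{ja}(F\rho)_j$ has mean $\rho_a$ and second moment $\|\rho\|_2^2$. Suppose $\|\rho\|_2\le k$, and set $\eta=1/(40(1+\log_2K))$. By Chebyshev's inequality, an average of $\lceil4k^2/\eta^2\rceil$ independent samples is within $\eta$ of $\rho_a$ with probability at least $3/4$. One fast multiplication by $F^\top$ computes the averages for all $a$. Taking medians of $O(\log\Gamma)$ repetitions makes every coordinate accurate, except with probability $1/(1000\Gamma)$.

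   If $k\ge\sqrt m$, we instead compute $\rho$ exactly in $O(mK)$ operations. In either case the cost is
   $$\tilde O\big((m+K\min\{k^2,m\})\log\ell\big). \tag{11}$$

4. *Supply the estimates that each step requires.*

   On $S$ we have exact values. On $R\setminus S$ the anchors have not changed during the epoch, so the preceding procedure with $k=1$ supplies $\hat s$.

   After step $n$ of an epoch, let $k$ be the largest power of two dividing $n$, and estimate the change in $y$ over the last $k$ steps. Every move has length at most $1$, so the corresponding $\rho$ has norm at most $k$. The binary expansion of $n$ partitions the first $n$ steps into at most $1+\log_2K$ intervals for which such estimates have been made. Adding these estimates to the initial deviations gives $\hat t$ to within $1/40$. Only $O(\log m)$ earlier values of $y$ and earlier estimates need be kept.

   An interval of length $k$ is estimated at most $K/k$ times per epoch, and $\min\{k^2,m\}/k\le\sqrt m$. By Equation 11, the amortized cost per step is $\tilde O((m+K\sqrt m)\log\ell)$. Since $\sigma>1/2$, this is $O(KL\log\ell)$.

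5. *Restore the explicit matrices.*

   At the end of a block, we compute $Q_1[U,:]$ from Equation 9 and then $Q[S,:]$ from Equation 10. Cutting the products into $L\times L$ pieces gives a cost of $O(mKL^{\theta-2})$. At the end of an epoch, we compute $Q$ from Equation 9 and expand the vectors. This costs $O(m^2K^{\theta-2})$, which also covers the new Hadamard transforms.

The amortized cost of a step is therefore

$$O\big(KL\log\ell+mKL^{\theta-3}+m^2K^{\theta-3}\big)=O\big(m^{3\sigma-\sigma^2}\log\ell\big).$$

Each step makes two estimates, using fresh random choices after the vector to be estimated is fixed. A union bound on the first inaccurate estimate shows that a run fails with probability at most $244/1000$.

We abandon a run that exceeds $122\Gamma$ steps or attempts an undefined operation. When a run returns a policy $\pi$, we compute $v^\pi$ and check the optimality condition $c\ge Av^\pi$. If the run is abandoned or the check fails, we start again. Initialization and checking take $O(m^\theta)$ operations, which is within the bound because $m^\theta\le m\cdot m^2K^{\theta-3}$. The expected number of runs is less than two, and Theorem 2 follows.

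## 5 THE COST-TO-TARGET CRITERION

The analysis uses discounting in only two places. One is for the facts about policies in Section 2. The other is for the starting point, and any vector $w$ with

$$0\le w\le\mathbf 1,\qquad \mathbf 1/H\le Aw\le\mathbf 1$$

will serve. Starting from $\tau=0$, $u=-w$, and $h=y=Aw$ gives $\Phi_0\ge-N-m\ln H$, as Equation 6 requires.

Consider an undiscounted problem that stops on reaching a target. Suppose we know a bound $T\ge1$ on the expected number of stages, valid for every policy and starting state. Deleting the target states leaves substochastic rows $p_a$, and the facts of Section 2 hold with $\gamma=1$ (Puterman, 1994).

To find a starting point, first solve the auxiliary problem with these rows, all costs $-1$, and discount rate $1-1/(2T)$. For that problem, $w=\mathbf 1$ and $H=2T$ are suitable. Let $-\nu$ be its optimal total-cost function. Then $0\le\nu\le T\mathbf 1$, and every pair $a$ at state $i$ satisfies

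$$\nu_i\ge1+\Big(1-\frac1{2T}\Big)p_a\nu\ge\frac12+p_a\nu.$$

Hence $w=\nu/T$ is a starting point for the undiscounted problem. Two runs of the algorithm give both theorems for this criterion, with $H=2T$.

## 6 SUMMARY AND CONCLUSIONS

A discounted MDP with $m$ state-action pairs can be solved exactly with $O(m\log(mH))$ rank-one updates. The resulting deterministic algorithm takes $O(m^{2.53}\log(mH))$ operations on numbers of polynomial size, and sampling reduces the exponent further. For fixed $M$, and $H$ polynomial in $N$, the whole computation is asymptotically cheaper than evaluating one policy by Gaussian elimination.

The subcubic bounds depend on fast matrix multiplication. Without it, the algorithm needs only ratio tests and Sherman–Morrison updates, and takes $O(M^2N^3\log(mH))$ operations. We have not studied its behavior in floating-point arithmetic, or the bit complexity of the randomized version.

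We leave two questions open. One is whether $m^{\omega+o(1)}\log(mH)$ operations suffice. The other is whether the number of pivots can be made nearly linear in $N$ when there are many actions.
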